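\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Telescoping Proof for Convex Separable Problems with Linear and Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Amico, Sanguinetti and Palomar expressed the minimizer of a separable convex function under box and triangular linear constraints through a non-increasing sequence of Lagrange multipliers. This paper gives a short, self-contained proof of their theorem. The multipliers are constructed so that the partial sums of the candidate solution telescope. Feasibility and complementary slackness then follow from a single identity, and optimality from one summation by parts. No Karush-Kuhn-Tucker theorem, polymatroid theory or decomposition into subproblems is used. Unbounded boxes and non-monotone costs are covered. A brief proof of correctness for the algorithm of the same authors is also given.
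\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the problem
\begin{align}\label{P}
(\mathcal P):\quad \min_{x\in\mathbb R^N}\quad & \sum_{n=1}^N f_n(x_n)\\ \nonumber
\text{subject to}\quad & \sum_{i=1}^{n}x_i\le\rho_n \quad n=1,\ldots,N\\ \nonumber
& l_n\le x_n\le u_n \quad n=1,\ldots,N
\end{align}
with $\rho_n\in\mathbb R$ and $-\infty\le l_n<u_n\le+\infty$. Each $f_n$ is strictly convex and continuously differentiable in $(l_n,u_n)$. At a finite endpoint it takes its limiting value, which is real or $+\infty$. A \emph{solution} is a feasible point whose cost is finite and minimal.

\subsection{Motivation and contributions}

Many power allocation problems have the form \eqref{P}. D'Amico, Sanguinetti and Palomar showed that each optimal variable is an explicit function of one multiplier, and that the multipliers can drop only across a tight constraint \cite[Theorem~1]{DSP}. They also gave a finite algorithm for the multipliers \cite[Lemma~3]{DSP}.

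Their argument has four parts. The problem is first reduced to decreasing costs. The Karush-Kuhn-Tucker (KKT) theorem then supplies $3N$ multipliers, of which $2N$ are eliminated case by case. Next, the output of the algorithm is checked block by block against the remaining conditions. A separate induction addresses whether the algorithm is well defined.

The proof given here constructs the multipliers directly, in such a way that
\[
x_n^\star=C_n(\sigma_{n+1}^\star)-C_{n-1}(\sigma_n^\star)
\]
for explicit functions $C_n\le\rho_n$ with $C_0=0$. Summing over $n$ gives the value of every constraint at once. The only tools are the monotonicity of $f_n'$, continuity, and summation by parts. None of the four parts above is needed for the theorem, and existence and uniqueness of the solution are obtained along the way. The algorithm of \cite{DSP} is then verified with a single invariant.

\subsection{Related work}

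For finite lower bounds, Padakandla and Sundaresan \cite{PS} and Wang \cite{Wang} verify the KKT conditions along the iterations of their algorithms. Akhil, Singh and Sundaresan \cite{ASS} and Akhil and Sundaresan \cite{AS} rely on the characterization of optimal bases of a polymatroid. Vidal, Jaillet and Maculan \cite{VJM} turn the linear constraints into box constraints by comparing the solutions of subproblems. For quadratic costs, Schoot Uiterkamp, Hurink and Gerards \cite{SHG} do so sequentially and rebuild the solution from the multipliers of the subproblems. Theirs is the closest of these procedures to the one below, and it is justified through a monotonicity theorem for optimal solutions. Xing \emph{et al.} \cite{Xing} replace KKT manipulations by exchange arguments. In contrast, the construction below never refers to the optimum of a subproblem.

Two ideas are borrowed. Clipping a function in a forward pass and recovering the unknowns in a backward pass is the dynamic programming scheme of Johnson \cite{Johnson} and of Kolmogorov, Pock and Rolinek \cite{KPR} for total variation problems; see Rote \cite{Rote} for isotonic regression. Up to sign and shift, the functions $C_n$ are the messages of that scheme for the dual of \eqref{P}. The final inequality is the classical Lagrangian sufficiency argument \cite{Everett}. The contribution here is to use the telescoping of these messages as a direct proof of the theorem of \cite{DSP}, with neither duality nor the correctness of dynamic programming assumed. No result of the cited works is invoked.

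\subsection{Organization}

Section II fixes the notation and the assumptions. Section III states the theorem and the algorithm. Section IV interprets the construction graphically, and Section V concludes. The two main proofs are in the appendices.

\section{Preliminary results and discussions}

\subsection{Monotonic properties}

Intervals and continuity are understood in the extended real line. The function $h_n=-f_n'$, extended to $l_n$ and $u_n$ by its limits, is continuous and strictly decreasing. As in \cite{DSP}, for $s\in[0,+\infty]$ let
\begin{equation}\label{xi}
\xi_n(s)=\begin{cases}
u_n & s<h_n(u_n)\\
h_n^{-1}(s) & h_n(u_n)\le s<h_n(l_n)\\
l_n & h_n(l_n)\le s.
\end{cases}
\end{equation}
This is a continuous non-increasing map into $[l_n,u_n]$, with $\xi_n(+\infty)=l_n$. Since $f_n(x)+sx$ has derivative $s-h_n(x)$, the following property holds for every finite $s\ge0$.

\begin{itemize}
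\item[(M)] On the box of $x_n$, the function $f_n(x)+sx$ strictly decreases for $x\le\xi_n(s)$ and strictly increases for $x\ge\xi_n(s)$.
\end{itemize}

Thus $\xi_n(s)$ may be thought of as the demand of variable $n$ at price $s$.

\subsection{Solvability}

The two conditions below are assumed from now on. The next proposition shows that they exclude no problem that has a solution. The second is automatic when all the $l_n$ are finite.

\begin{itemize}
\item[(A1)] Some feasible point has finite cost.
\item[(A2)] If $\xi_m(s)=-\infty$, then $s>0$ and $\xi_n(s)<+\infty$ for all $n>m$.
\end{itemize}

\begin{proposition}\label{prop}
If $(\mathcal P)$ has a solution, then (A1) and (A2) hold.
\end{proposition}

\begin{proof}
(A1) is clear. Let $\xi_m(s)=-\infty$. If $s=0$, lower $x_m$ by one. If $\xi_n(s)=+\infty$ for some $n>m$, then $s$ is finite; lower $x_m$ by one and raise $x_n$ by one. Either move keeps a solution feasible and, by (M), strictly reduces its cost, which is impossible.
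\end{proof}

Finally, fix any $S\in[0,+\infty]$ such that, for all $n$,
\begin{equation}\label{S}
\xi_n(S)<+\infty \quad\text{and}\quad \sum_{i=1}^n\xi_i(S)\le\rho_n.
\end{equation}
By feasibility, $S=+\infty$ always qualifies. If $\sum_{i\le n}l_i<\rho_n$ for all $n$, so does every sufficiently large finite $S$.

\section{The main result}

Starting from $C_0=0$, add the demands one at a time and cap each total at its budget:
\begin{equation}\label{forward}
D_n=C_{n-1}+\xi_n,\qquad C_n=\min\{\rho_n,D_n\}.
\end{equation}
Then, starting from $\sigma_{N+1}^\star=0$, go backwards and raise the price only as much as each budget requires:
\begin{equation}\label{backward}
\sigma_n^\star=\min\{s\in[\sigma_{n+1}^\star,S]:\ D_n(s)\le\rho_n\}.
\end{equation}

\begin{theorem}\label{main}
Problem $(\mathcal P)$ has exactly one solution. It has the form
\begin{equation}\label{sol}
x_n^\star=\xi_n(\sigma_n^\star)\qquad n=1,\ldots,N
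\end{equation}
for multipliers $\sigma_n^\star\in[0,S]$ that satisfy, with $\sigma_{N+1}^\star=0$,\footnote{Condition \eqref{comp} means that $\sigma_n^\star\ge\sigma_{n+1}^\star$ and $\sum_{i\le n}x_i^\star\le\rho_n$, with equality in at least one of the two. This reading also applies to infinite multipliers.}
\begin{equation}\label{comp}
0\le(\sigma_n^\star-\sigma_{n+1}^\star)\ \bot\ \Big(\sum_{i=1}^n x_i^\star-\rho_n\Big)\le0.
\end{equation}
One such sequence of multipliers is \eqref{backward}. Conversely, any $x^\star\in\mathbb R^N$ that satisfies \eqref{sol} and \eqref{comp} for some multipliers is the solution.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

In view of Proposition~\ref{prop}, this contains \cite[Theorem~1]{DSP}. The multipliers can also be found from left to right by Algorithm~1, which is the procedure of \cite{DSP}. In it, a sum with a term equal to $-\infty$ is read as $-\infty$.

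\begin{algorithm}[t]
\caption{The procedure of \cite{DSP}, with least roots.}
\begin{enumerate}
\item Start from $j=0$, with $\rho_0=0$.
\item \textbf{While} $j<N$
\begin{enumerate}
\item For each $n>j$, let $\varsigma_n$ be the least $s\in[0,+\infty]$ with
\[
c_n(s):=\sum_{i=j+1}^n\xi_i(s)\le\gamma_n:=\rho_n-\rho_j.
\]
\item Let $\mu=\max_{n>j}\varsigma_n$, and let $k$ be the last index that attains this maximum.
\item Assign $\sigma_n^\star=\mu$ and $x_n^\star=\xi_n(\mu)$ for $j<n\le k$.
\item Replace $j$ with $k$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{alg}
Algorithm 1 is well defined and stops within $N$ iterations. It returns $x^\star\in\mathbb R^N$ and multipliers in $[0,S]$ that satisfy \eqref{sol} and \eqref{comp}.
\end{lemma}

\begin{proof}
See Appendix B.
\end{proof}

For the decreasing costs treated in \cite{DSP}, one has $\xi_i(0)=u_i$. Step a) then gives $\varsigma_n=0$ when $\gamma_n\ge\sum_{i=j+1}^n u_i$. Otherwise it gives the least root of $c_n(s)=\gamma_n$ whenever a root exists. Hence the two procedures agree wherever that of \cite{DSP} is unambiguously defined. As noted there, an $N$th iteration needs no root finding to obtain $x_N^\star$, which is then $\min\{\rho_N-\rho_{N-1},\xi_N(0)\}$.

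\subsection{Remarks}

The statements above differ from those of \cite{DSP} in three boundary cases. The following examples explain why; they play no role in the proofs.

\begin{remark}
The multipliers can be taken finite whenever \eqref{S} holds for a finite $S$. This cannot be improved, because any multipliers satisfying \eqref{sol} and \eqref{comp} give \eqref{S} with $S=\sigma_1^\star$. For $N=1$, $f_1(x)=-\sqrt x$ on $[0,1]$ and $\rho_1=0$, the value $+\infty$ is unavoidable. Variables forced to their lower bounds in this way are removed beforehand in \cite[Remark~3]{DSP}.
\end{remark}

\begin{remark}
By Proposition~\ref{prop} and Theorem~\ref{main}, a solution exists if and only if (A1) and (A2) hold. The test in \cite[Proposition~1]{DSP} decides feasibility only. Take $f_1(x)=e^x-x$ for $x\le0$, $f_2(x)=e^{-x}-x$ for $x\ge0$, and $\rho_1=\rho_2=0$. Every feasible point has positive cost, while $(-t,t)$ is feasible with cost $2e^{-t}$ for all $t\ge0$. The infimum is therefore not attained.
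\end{remark}

\begin{remark}
Contrary to \cite[Appendix~D]{DSP}, the root of $c_n(s)=\gamma_n$ need not be unique. Take $f_1(x)=(x-2)^2/2$ and $f_2(x)=(x-4)^2/2$ on $[0,1]$, with $\rho_1=\rho_2=1$. In the first iteration, $c_2(s)=\gamma_2$ for all $s\in[2,3]$. This is why step a) specifies the least root.
\end{remark}

\section{Graphical interpretation}

Draw each curve $D_n$ together with the horizontal line at height $\rho_n$. Start on $D_N$ at $s=0$ and move right until the curve is no longer above its line. Jump vertically to $D_{N-1}$ and repeat. The walk leaves $D_n$ at abscissa $\sigma_n^\star$, and Appendix A shows that its height there is $x_1^\star+\cdots+x_n^\star$.

The example of \cite[Section~IV]{DSP} has $f_n(x)=w_ne^{-x}$, $l_n=-\infty$, $w=(2,5,8,0.5)$, $u=(0.4,-1.2,2,-1.8)$ and $\rho=(0.2,-2,1.1,-1.9)$. Here $\xi_n(s)=\min\{u_n,\ln(w_n/s)\}$, and
\begin{align*}
D_2(s)&=\min\{0.2,\ln(2/s)\}-1.2 && 0\le s\le16\\
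D_4(s)&=\min\{2,\ln(8/s)\}-3.8 && 0\le s\le3.
\end{align*}
The walk moves right only on these two curves, and gives
\[
\sigma_4^\star=\sigma_3^\star=8e^{-1.9},\qquad \sigma_2^\star=\sigma_1^\star=2e^{0.8}.
\]
Its heights on leaving $D_1,\ldots,D_4$ are $-0.8$, $-2$, $-0.1$ and $-1.9$. Taking differences yields $x^\star=(-0.8,-1.2,1.9,-1.8)$, in agreement with \cite{DSP}.

\section{Conclusions}

The multi-level water-filling form of the solution of \eqref{P} follows from one telescoping sum and one summation by parts. The argument constructs the multipliers, requires no preliminary reduction of the costs, and applies to every instance that has a solution.

\section*{Appendix A \\ Proof of Theorem 1}

\emph{The construction is well defined.} The value $C_{n-1}(s)$ is never $+\infty$, and it is $-\infty$ only if $\xi_m(s)=-\infty$ for some $m<n$. By (A2), the form $\infty-\infty$ never occurs in \eqref{forward}, and $C_N(0)$ is finite. Hence all the $C_n$ and $D_n$ are continuous. Moreover, $D_n(S)\le\sum_{i\le n}\xi_i(S)\le\rho_n$, so the minimum in \eqref{backward} exists. Define $x^\star$ by \eqref{sol}.

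\emph{The sums telescope.} By \eqref{backward} and continuity, for each $n$ either
\begin{align*}
&\sigma_n^\star=\sigma_{n+1}^\star \ \text{ and }\ D_n(\sigma_{n+1}^\star)\le\rho_n,\quad\text{or}\\
&\sigma_n^\star>\sigma_{n+1}^\star \ \text{ and }\ D_n(\sigma_{n+1}^\star)>\rho_n=D_n(\sigma_n^\star).
\end{align*}
In both cases $D_n(\sigma_n^\star)=\min\{\rho_n,D_n(\sigma_{n+1}^\star)\}$, that is,
\begin{equation}\label{step}
C_{n-1}(\sigma_n^\star)+x_n^\star=C_n(\sigma_{n+1}^\star).
\end{equation}
Since $C_N(0)$ is finite, so are all the terms of \eqref{step}, successively for $n=N,\ldots,1$. Summing gives
\begin{equation}\label{tele}
\sum_{i=1}^n x_i^\star=C_n(\sigma_{n+1}^\star)=\min\{\rho_n,D_n(\sigma_{n+1}^\star)\}.
\end{equation}
The right-hand side is at most $\rho_n$, and it equals $\rho_n$ when $\sigma_n^\star>\sigma_{n+1}^\star$. This is \eqref{comp}.

\emph{The point is optimal.} Let $x^\star\in\mathbb R^N$ satisfy \eqref{sol} and \eqref{comp}, so that it is feasible, and let $y\ne x^\star$ be feasible. If the multipliers are finite, then (M), summation by parts and \eqref{comp} give, in turn,
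\begin{align}\nonumber
\sum_{n}\big[f_n(y_n)&-f_n(x_n^\star)\big]>\sum_{n}\sigma_n^\star(x_n^\star-y_n)\\ \nonumber
&=\sum_{n}(\sigma_n^\star-\sigma_{n+1}^\star)\sum_{i=1}^n(x_i^\star-y_i)\\ \label{abel}
&=\sum_{n}(\sigma_n^\star-\sigma_{n+1}^\star)\Big(\rho_n-\sum_{i=1}^n y_i\Big)\ge0.
\end{align}
Otherwise, let $p$ be the last index with $\sigma_p^\star=+\infty$. Then $x_n^\star=l_n$ for $n\le p$, and constraint $p$ is tight. All feasible points therefore share these $p$ coordinates, whose costs are finite by (A1), and \eqref{abel} holds with $n$ running over $p+1,\ldots,N$. In either case $x^\star$ is the unique solution. \hfill$\square$

\section*{Appendix B \\ Proof of Lemma 1}

Put $\sigma_0^\star=S$. The claim is that every iteration starts with
\begin{equation}\label{inv}
\sum_{i=1}^j x_i^\star=\rho_j \quad\text{and}\quad c_n(\sigma_j^\star)\le\gamma_n\ \text{ for all } n>j.
\end{equation}
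For $j=0$ this is \eqref{S}. Given \eqref{inv}, each $\varsigma_n$ exists and is at most $\sigma_j^\star$. Thus $\mu\le\sigma_j^\star$ and, as $c_n$ is non-increasing,
\begin{equation}\label{mu}
c_n(\mu)\le\gamma_n\quad\text{for all } n>j.
\end{equation}
In particular, $x^\star$ meets constraints $j+1,\ldots,k$. If $\mu=0$, then $k=N$ and the algorithm stops with $\sigma_N^\star=0$. If $\mu>0$, the minimality of $\varsigma_k=\mu$ and continuity give $c_k(\mu)=\gamma_k$, so constraint $k$ is tight. Subtracting this equality from \eqref{mu}, a step also found in \cite[Appendix~C]{DSP}, gives \eqref{inv} for the next iteration.

The multipliers are therefore non-increasing and drop only across tight constraints, which is \eqref{comp}. Since $k>j$, there are at most $N$ iterations.

When the $\xi_i$ take infinite values, three points of this argument need a check.
\begin{itemize}
\item \emph{The least value $\varsigma_n$ is attained.} The function $c_n$ is continuous at every point where none of its terms is $-\infty$. Hence $\{s:c_n(s)>\gamma_n\}$ is open.
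\item \emph{The function $c_k$ is continuous at $\mu$.} No $\xi_n(\mu)$ with $n>j$ equals $+\infty$, since (A2) would then give $c_n(\mu)=+\infty$, against \eqref{mu}.
\item \emph{The assigned values $x_n^\star$ are real.} The value $+\infty$ has just been excluded. The value $-\infty$ is excluded by $c_k(\mu)=\gamma_k$ if $\mu>0$, and by (A2) if $\mu=0$. \hfill$\square$
\end{itemize}

\end{document}
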